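# A Short Proof for Cohort Selection with Strong and Weak Arm Pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many reviews and interviews does it take to identify the best cohort of applicants? Schumann, Counts, Foster, and Dickerson bounded this number for their strong-weak arm-pulls (SWAP) algorithm, relying on the exchange-set analysis of Chen et al. We give a short, self-contained proof. Its combinatorial content is one inequality: the signed gap of an arm is Lipschitz in the utilities, with constant the width of the decision class. The rest is a union bound and a count of the information gathered by one fixed round. The proof covers every decision class and every strong pull policy, and it removes one of the three confidence parameters. We also correct a lower-order term in the original bound and separate the number of pulls from their cost. Examples show that both corrections are necessary.

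> *"Simplicity is prerequisite for reliability."* – Edsger W. Dijkstra

## 1 Introduction

Why does an algorithm that keeps questioning its most uncertain borderline applicant stop early? Schumann et al. [8] model hiring as combinatorial pure exploration with two kinds of arm pulls: cheap, noisy reviews and costly, precise interviews. Their main theorem says that SWAP finds the optimal cohort after a number of pulls governed by the problem's hardness divided by the expected information per pull.

The original proof has two layers. The first is imported from Chen et al. [3], whose Lemmas 9 and 10 show that the output is correct and that well-estimated arms are not pulled. The second converts this into a bound on the stopping time, using concentration estimates at random times and a long self-bounding calculation.

In this paper, we replace both layers. For the first, we prove a Lipschitz inequality by a single exchange and apply it twice. For the second, we fix a round in advance and show that reaching it would yield more information than the arms can absorb. The only outside tools are Markov's inequality and basic sub-Gaussian facts.

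Section 4 states the results and Appendix A proves them. We obtain the bound of [8], with an absolute constant, once the hardness exceeds an explicit threshold. We also obtain a bound valid for every instance, which has an additive term. Section 5.2 shows that the original statement is false without such a term.

## 2 Related Work

Chen et al. [3] introduce combinatorial pure exploration, the width of a decision class, and the CLUCB algorithm that SWAP extends. The conclusions of our Lemma A.2, including the constant 3, are theirs. Their proof develops a calculus of exchange sets and splits into cases according to how the pulled arm relates to the optimal set. We give a different proof of those conclusions.

Huang et al. [5] are closest in technique. To analyze their COCI algorithm, they form a hybrid vector that takes the true values outside a candidate set of arms. We use the same device. They also relate gaps and width to the size of a perturbation that changes an arm's membership in the optimum, a relative of our Lemma A.1. Their analysis uses the fact that the oracle's decision on every non-candidate arm is constant over the whole confidence box. SWAP does not have this property, so we track the value of the gap as well as its sign.

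Several works improve the sample complexity by changing the algorithm. Jiang et al. [6] use a tighter confidence radius in CLUCB. Gabillon et al. [4] and Cao and Krishnamurthy [2] use other hardness measures. Ben-David and Sabato [1] accept arms by comparing empirical and true gaps, with an error controlled by cohort size. Schumann et al. [9] extend strong and weak pulls to tiered interviews. We know of no later proof of the SWAP theorem.

Drawing all rewards in advance, as we do in Appendix A, is a standard construction; see Lattimore and Szepesvári [7].

## 3 Problem Formulation

There are $n$ arms with unknown utilities $u\in\mathbb R^n$, and a decision class $\mathcal M\subseteq 2^{[n]}$ containing at least two *cohorts*. For $x\in\mathbb R^n$, write $x(M)=\sum_{a\in M}x(a)$. A cohort maximizing this sum is *$x$-optimal*, and $\mathit{Oracle}(x)$ returns one. We assume that the $u$-optimal cohort $M^*$ is unique, since otherwise the hardness below is infinite.

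**Problem hardness.** Define the *signed gap* of arm $a$ under $x$ by

$$g_a(x)=\max_{M\in\mathcal M:\,a\in M}x(M)-\max_{M\in\mathcal M:\,a\notin M}x(M).$$

The usual gap is $\Delta_a=|g_a(u)|$, and the hardness is $\mathbf H=\sum_a\Delta_a^{-2}$. An arm that lies in every cohort, or in none, has $\Delta_a=\infty$.

The width $W$ of $\mathcal M$ is the least integer with the following property. For all $A,B\in\mathcal M$ and every $p$ in the symmetric difference $A\triangle B$, there is a set $D$ with

$$p\in D\subseteq A\triangle B,\qquad |D|\le W,\qquad A\triangle D\in\mathcal M,\qquad B\triangle D\in\mathcal M. \tag{1}$$

This is the definition of [3], with an exchange set $(b_+,b_-)$ written as $D=b_+\cup b_-$. Taking $D=A\triangle B$ shows that $1\le W\le n$.

**Strong and weak pulls.** Fix $s,j\ge1$. A weak pull of $a$ has cost 1 and information gain 1, and returns a $\sigma$-sub-Gaussian reward with mean $u(a)$. A strong pull has cost $j$ and gain $s$. Its reward has mean $u(a)$ and is $\sigma/\sqrt s$-sub-Gaussian, as an average of $s$ weak rewards is. Rewards are independent.

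Here $Z$ is *$\nu$-sub-Gaussian* if $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$. We use three standard facts [7, Chapter 5]. Squared parameters add over independent sums. A variable confined to an interval of length $\ell$ is $\ell/2$-sub-Gaussian. Finally, for either sign and any $\eta\in(0,1)$,

$$\Pr\left[\pm(Z-\mathbb EZ)>\nu\sqrt{2\log(1/\eta)}\right]\le\eta. \tag{2}$$

A *strong pull policy* specifies a probability $\alpha=\mathit{spp}(s,j)\in[0,1]$. A pull that is strong with probability $\alpha$ has expected cost and gain

$$\bar X_{Cost}=1+\alpha(j-1),\qquad \bar X_{Gain}=1+\alpha(s-1).$$

Let $\sigma_2$ and $\sigma_3$ be sub-Gaussian parameters for its cost and its gain. The values $(j-1)/2$ and $(s-1)/2$ always work.

## 4 SWAP: The Algorithm and Its Guarantee

SWAP maintains the total gain $T_t(a)$ of each arm and the total cost $\mathit{Cost}_t$ after $t$ pulls. Its estimate $\hat u_t(a)$ is the average of the rewards from $a$, weighted by their gains.

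**Algorithm 1: SWAP [8], with confidence parameter $\delta_1\in(0,1)$.** Weak pull every arm once. Then, for $t=n,n+1,\dots$:

1. Set $M_t=\mathit{Oracle}(\hat u_t)$ and $\mathit{rad}_t(a)=\sigma\sqrt{2\log(4n\,\mathit{Cost}_t^3/\delta_1)\,/\,T_t(a)}$.
2. Set $\tilde u_t=\hat u_t-\mathit{rad}_t$ on $M_t$, and $\tilde u_t=\hat u_t+\mathit{rad}_t$ elsewhere.
3. Set $\tilde M_t=\mathit{Oracle}(\tilde u_t)$. If $\tilde u_t(\tilde M_t)=\tilde u_t(M_t)$, return $M_t$.
4. Choose an arm $p_t\in M_t\triangle\tilde M_t$ of largest radius.
5. Using a fresh coin, strong pull $p_t$ with probability $\alpha$, and weak pull it otherwise.

**Analysis.** Let $T$ be the number of pulls. For $\delta_2,\delta_3\in(0,1)$, put

$$\epsilon_1=\sigma_2\sqrt{2\log(2/\delta_2)/T},\qquad \epsilon_2=\sigma_3\sqrt{2\log(2/\delta_3)/n}.$$

The main theorem of [8] asserts that, with probability at least $(1-\delta_1)(1-\delta_2)(1-\delta_3)$, SWAP returns $M^*$ and

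$$T\le O\!\left(\frac{\sigma^2W^2\mathbf H\,\log\!\big(n\sigma^2(\bar X_{Cost}-\epsilon_1)^3\mathbf H/\delta_1\big)}{\bar X_{Gain}-\epsilon_2}\right). \tag{3}$$

The body and appendix of [8] differ in places. We follow the appendix in taking $T$ to count pulls and $W$ to be the width of [3], and we read the stopping test as in its listing of CLUCB. The printed formulas for $\epsilon_1$ and $\epsilon_2$ have negative radicands, so we use the Hoeffding deviations from which they are derived. Bound (3) presupposes a positive denominator.

**Theorem 4.1.** *Take any decision class, utilities, and strong pull policy as in Section 3, and any $\delta_1,\delta_3\in(0,1)$ with $\gamma=\bar X_{Gain}-\epsilon_2>0$. Set*

$$\tilde{\mathbf H}=\max\{\sigma^2W^2\mathbf H,1\},\qquad L=\log\big(4n\bar X_{Cost}\tilde{\mathbf H}/\delta_1\big).$$

*With probability at least $(1-\delta_1)(1-\delta_3)$, SWAP returns $M^*$ and*

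$$T\le\tau:=\frac{468\,\tilde{\mathbf H}L+4ns}{\bar X_{Gain}-\epsilon_2}.$$

The term $4ns/\gamma$ does not grow with the hardness. It replaces a term $2n$ that appears in the proof in [8] and is suppressed in (3). Absorbing it gives the original form.

**Corollary 4.2.** *If $\sigma^2\mathbf H\ge ns+j$, then*

$$\tau\le 1888\,\frac{\sigma^2W^2\mathbf H\,\log(n\sigma^2\mathbf H/\delta_1)}{\bar X_{Gain}-\epsilon_2}.$$

This is (3) with a higher success probability and no cost factor in the logarithm. Inserting $(\bar X_{Cost}+\epsilon_1)^3\ge1$, the factor that the proof in [8] actually produces, only weakens it. The printed factor $(\bar X_{Cost}-\epsilon_1)^3$ needs a positive base to make sense. If that base is at least $c>0$, inserting it changes our constant by at most a factor of two once $\sigma^2\mathbf H\ge c^{-6}$.

The total cost is at most $jT$, so (3) also bounds the cost if the constant may depend on $j$. The parameter $\delta_2$ is needed only for the following refinement.

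**Corollary 4.3.** *With probability at least $(1-\delta_1)(1-\delta_2)(1-\delta_3)$, the conclusions of Theorem 4.1 hold and the total cost is at most $(\bar X_{Cost}+\epsilon_1)\tau$.*

## 5 Discussion

### 5.1 Benefits

The difficulty in analyzing SWAP is that the pulled arm has the largest radius only within $M_t\triangle\tilde M_t$. Other arms may be estimated very badly. Our proof gives those arms their true utilities and observes that $\tilde M_t$ stays optimal. The resulting vector is close to $u$ in every coordinate, and under it the pulled arm has a small gap. The Lipschitz inequality then finishes the argument. We never ask whether the pulled arm belongs to $M^*$, so there are no cases.

On the probabilistic side, the total gain and cost at a fixed round depend only on the policy's coins, while the confidence event depends only on the rewards. This removes all concentration at random times and explains why the success probability is a product.

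### 5.2 Limitations

Two stronger readings of (3) are false. In both examples, take $\mathcal M=2^{[n]}$, $\sigma=1$, and $\delta_1=\delta_2=\delta_3=0.1$, and let every reward equal $k^{-1/2}$. Then $W=1$, $\mathbf H=nk$, and $M_t=[n]$. SWAP stops only when every radius is at most $k^{-1/2}$, which requires $T_t(a)\ge k$ for every arm.

**Example 5.1 (Cost is not the number of pulls).** The body of [8] calls $T$ the total cost. Take $n=1$, $\alpha=1$, $\sigma_2=\sigma_3=0$, $s=2j$, and $k=s^2$. Each unit of information costs at least $1/2$, so the total cost is at least $s^2/2$. The right side of (3) is $O(s\log s)$. Hence (3) cannot bound the cost with an absolute constant.

**Example 5.2 (The additive term is needed).** Fix an integer $k>16$ and take $n=8k^2$ and $\alpha=1/k$. This is the policy $\alpha=(s-j)/(s-1)$ of [8] with $j=s-(s-1)/k$. With $\sigma_2=(j-1)/2$ and $\sigma_3=(s-1)/2$, we have $\epsilon_2\le(s-1)/(2k)$, so $\gamma\ge s/(2k)$.

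By Markov's inequality, with probability at least $3/4$ fewer than $n/2$ of the first $nk/8$ coins call for a strong pull. In that event $T>nk/8$, since otherwise more than $n/2$ arms would each need $k$ weak pulls.

Now let $s\to\infty$. The right side of (3) tends to zero, even with $+\epsilon_1$ in the logarithm. An additive term of at least $nk/8>2n$ is therefore required. Ours is $4ns/\gamma\le8nk$, which has the right order.

## 6 Conclusion

We proved the SWAP guarantee from one exchange inequality, one union bound, and one count of information, and we corrected its lower-order term. The exchange step uses linearity of the objective. It would be interesting to find a similar inequality for the submodular diversity objective that Schumann et al. study experimentally.

## Appendix A: Proofs

### A.1 A Single Round

**Lemma A.1.** *Let $x,y\in\mathbb R^n$. Let $A$ maximize $x$ among cohorts containing $p$, and let $B$ maximize $y$ among cohorts omitting $p$. Then*

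$$g_p(x)-g_p(y)\le W\max_{a\in A\triangle B}|x(a)-y(a)|.$$

*In particular, $|g_p(x)-g_p(y)|\le W\|x-y\|_\infty$.*

*Proof.* Take $D$ from (1). The cohort $A\triangle D$ omits $p$, and the cohort $B\triangle D$ contains it. Therefore

$$
\begin{aligned}
g_p(x)&\le x(A)-x(A\triangle D)=x(D\cap A)-x(D\cap B),\\
g_p(y)&\ge y(B\triangle D)-y(B)=y(D\cap A)-y(D\cap B).
\end{aligned}
$$

Subtract and use $|D|\le W$. The last claim follows by also applying this with $x$ and $y$ interchanged. ∎

**Lemma A.2.** *Suppose that $|\hat u_t(a)-u(a)|\le \mathit{rad}_t(a)$ for all $a$. If SWAP stops in round $t$, it returns $M^*$. Otherwise, $\Delta_{p_t}\le 3W\mathit{rad}_t(p_t)$.*

*Proof.* Drop the subscript $t$. By hypothesis,

$$u\ge\tilde u\ \text{ on }M,\qquad u\le\tilde u\ \text{ outside }M. \tag{4}$$

An optimal cohort stays optimal when we raise the weights of its members and lower the other weights. If SWAP stops, then $M$ is $\tilde u$-optimal, so by (4) it is $u$-optimal.

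Otherwise, let $S=M\triangle\tilde M$ and $r=\mathit{rad}(p)$, the largest radius in $S$. Define

$$v=\tilde u\ \text{ on }S,\qquad v=u\ \text{ outside }S.$$

Then $|v-\hat u|\le r$ on $S$, and $\|v-u\|_\infty\le2r$. Since $M$ and $\tilde M$ agree outside $S$, (4) shows that passing from $\tilde u$ to $v$ only raises weights in $\tilde M$ and lowers weights outside it. Hence $\tilde M$ is $v$-optimal.

Exactly one of $M$ and $\tilde M$ contains $p$. Label the pairs $(M,\hat u)$ and $(\tilde M,v)$ as $(A,x)$ and $(B,y)$ so that $p\in A$. Each cohort is optimal for its vector, so $g_p(x)\ge0\ge g_p(y)$. Lemma A.1 gives

$$|g_p(v)|\le g_p(x)-g_p(y)\le Wr.$$

A second application gives $\Delta_p=|g_p(u)|\le|g_p(v)|+2Wr\le3Wr$. ∎

### A.2 The Whole Run

Before the run, draw an infinite stack of weak rewards and an infinite stack of strong rewards for each arm. Independently, draw the sequence of coins for step 5. Each pull reads the next reward from the appropriate stack.

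**Lemma A.3.** *There is an event $\xi$, determined by the reward stacks, such that $\Pr[\xi]\ge1-5\delta_1/6$ and, on $\xi$, the hypothesis of Lemma A.2 holds in every round.*

*Proof.* Fix an arm $a$ and integers $1\le i\le k$. Consider the gain-weighted average of its first $i$ weak rewards and first $k-i$ strong rewards. This average is $\sigma/\sqrt q$-sub-Gaussian, where $q=i+s(k-i)$. By (2), it is within $\sigma\sqrt{2\log(4nk^3/\delta_1)/q}$ of $u(a)$, except with probability at most $\delta_1/(2nk^3)$. Let $\xi$ be the event that this holds for all $a,i,k$. Then

$$\Pr[\neg\xi]\le\sum_{k\ge1}nk\cdot\frac{\delta_1}{2nk^3}=\frac{\pi^2\delta_1}{12}\le\frac{5\delta_1}{6}.$$

If $a$ has been pulled $k$ times by round $t$, then $\hat u_t(a)$ is one of these averages, with $q=T_t(a)$ and $k\le\mathit{Cost}_t$. ∎

*Proof of Theorem 4.1.* Fix $t=\lfloor\tau\rfloor$. Since $\gamma\le s$, we have $t\ge4n$ and $(t-n)\gamma\ge\tau\gamma-2ns$. Let $I$ and $C$ be the total gain and total cost of the first $t$ pulls. Both are determined by the coins, so they are defined even if SWAP stops sooner.

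The average gain of the $t-n\ge n$ random pulls is $\sigma_3/\sqrt n$-sub-Gaussian. By (2), it is at least $\gamma$, except with probability at most $\delta_3/2$. By Markov's inequality, $C\le6\bar X_{Cost}\,t/\delta_1$, except with probability at most $\delta_1/6$. As $t\le I$, the event $F$ that

$$I\ge468\,\tilde{\mathbf H}L+2ns\qquad\text{and}\qquad C\le6\bar X_{Cost}\,I/\delta_1 \tag{5}$$

has probability at least $1-\delta_1/6-\delta_3/2\ge(1-\delta_1/6)(1-\delta_3)$. It is independent of $\xi$, so $\Pr[\xi\cap F]\ge(1-\delta_1)(1-\delta_3)$.

Suppose that $\xi\cap F$ holds and that SWAP makes at least $t$ pulls. By Lemma A.2, an arm $a$ chosen in step 4 before round $t$ has so far gained at most $18\sigma^2W^2\Delta_a^{-2}\log(4nC^3/\delta_1)$. The pull adds at most $s$, and an arm never chosen has gain $1\le s$. Summing over arms,

$$I\le18\,\tilde{\mathbf H}\log(4nC^3/\delta_1)+ns.$$

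Put $z=I/(40\tilde{\mathbf H})$. We have $4n/\delta_1\le e^L$, and (5) gives $C\le(240\bar X_{Cost}\tilde{\mathbf H}/\delta_1)z\le e^{4L}z$. Using $\log z\le z/e$ and $54/e<20$,

$$I\le18\,\tilde{\mathbf H}\,(13L+3\log z)+ns<234\,\tilde{\mathbf H}L+I/2+ns.$$

This contradicts (5). So on $\xi\cap F$, SWAP stops with $T<t\le\tau$, and by Lemma A.2 it returns $M^*$. ∎

### A.3 The Corollaries

*Proof of Corollary 4.2.* Let $h=\sigma^2\mathbf H$. Then $h\ge2$, $h\ge j\ge\bar X_{Cost}$, and $\tilde{\mathbf H}=W^2h\le n^2h$. Hence

$$1\le L\le\log(n^3h^4/\delta_1)\le4\log(nh/\delta_1).$$

Also $ns\le\tilde{\mathbf H}$, so $\tau\le472\,\tilde{\mathbf H}L/\gamma$. Combining the two bounds proves the claim. ∎

*Proof of Corollary 4.3.* In the proof of Theorem 4.1, $C$ is $\sigma_2\sqrt t$-sub-Gaussian with mean at most $t\bar X_{Cost}$. Add to $F$ the requirement

$$C\le t\bar X_{Cost}+\sigma_2\sqrt{2t\log(2/\delta_2)}.$$

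This and the Markov bound are fixed thresholds on the same variable, so the probability that either fails is at most $\beta=\max\{\delta_1/6,\delta_2/2\}$. Thus

$$\Pr[F]\ge1-\beta-\delta_3/2\ge(1-\beta)(1-\delta_3)\ge(1-\delta_1/6)(1-\delta_2)(1-\delta_3),$$

and independence from $\xi$ gives the stated probability. On $\xi\cap F$ we have $T\le t$, so the total cost is at most $C\le t(\bar X_{Cost}+\epsilon_1)\le\tau(\bar X_{Cost}+\epsilon_1)$. ∎
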